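\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Expanded balls in quotients of $L_p$]{The critical margin of expanded balls in quotients of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An \emph{expanded ball} with margin $\delta$ is the partial concept that is black within distance $1$ of a center, white beyond distance $1+\delta$, and grey in between. \emph{Ivanov, Jung} and \emph{Nasz\'odi} showed that in $L_p(\mu)$ these concepts have dimension-free VC dimension at every margin. We ask what remains of this when the $L_p$ ball is replaced by one of its linear images, that is, in \emph{quotients} of $L_p(\mu)$.

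The answer is a \emph{sharp threshold}. For $1<p<\infty$, a dimension-free bound holds in all quotients if and only if $1+\delta>\lambda_p$, where $\lambda_p$ is the norm on $L_p([0,1]^2)$ of the orthogonal projection onto the functions $g_1(s)+g_2(t)$. One has $\lambda_p>1$ unless $p=2$. At distance $\eta$ above the threshold, the largest VC dimension lies between constant multiples of $\eta^{-1}$ and $\eta^{-2}$.

Small margins turn out to be almost useless. For every $p\ne2$ and $\alpha<1$, some quotient of $\ell_p^n$ has VC dimension at least $n^\alpha$ at a margin that is only polylogarithmically small, which nearly matches the volume bound. For symmetric polytopes with $2n$ vertices, we obtain $n^{c/\log\log n}$ at every fixed margin $\delta<2$. The threshold is found by extending an operator on $L_p$ and showing that its extremal functions are bounded. The finite-dimensional examples are built from Reed--Muller codes.
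\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Expanded balls and quotient norms}
In a \emph{partial concept class} (PCC), as defined by Alon, Hanneke, Holzman and Moran~\cite{AHHM}, each concept colors the ground set black, grey and white. A finite set is \emph{shattered} if all its black-and-white colorings are traces of concepts, and the \emph{VC dimension} is the supremum of the sizes of shattered sets.

Let $X$ be a real normed space with closed unit ball $B_X$. The PCC $\BB_{\delta,\rho,R}(X)$ of \emph{expanded balls} lives on $\rho B_X$ and has one concept for each $c\in RB_X$. A point $x$ is black if $\norm{x-c}\le1$, white if $\norm{x-c}>1+\delta$, and grey otherwise.

A bound on its VC dimension is inherited by subspaces of $X$, whose unit balls are the \emph{sections} of $B_X$. Is it also inherited by the \emph{projections} of $B_X$? These are the unit balls of the quotients $X/Y$ by closed subspaces, with
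\[
 \norm{x+Y}=\inf_{y\in Y}\norm{x+y}.
\]
Quotients of $\ell_p^n$ are familiar objects. Their norms are the residuals of $\ell_p$ regression with a fixed design matrix. For $p=1$, their unit balls are precisely the origin-symmetric polytopes with at most $2n$ vertices.

\subsection*{Prior work}
For half-spaces with a margin, quotients cause no difficulty. The VC dimension is governed by Rademacher type~\cite{Gurvits,MS}, and type passes to quotients.

Expanded balls were studied in Euclidean space and in the Hamming cube by Bourneuf, Charbit and Thomass\'e~\cite{BCT}. Our starting point is the theorem of Ivanov, Jung and Nasz\'odi~\cite{IJN} that, for $1\le p<\infty$ and $\delta\le2$,
\begin{equation}\label{eq:IJN}
 \VCdim\bigl(\BB_{\delta,2,2}(L_p(\mu))\bigr)=O_p\bigl(\delta^{-\max\{2,p\}}\bigr),
\end{equation}
with an optimal exponent. They suggest that a wider theorem might be formulated through cotype. For $1<p<\infty$, quotients of $L_p(\mu)$ have cotype $\max\{2,p\}$, so they are natural candidates.

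At the other extreme, Ashlagi, Livni, Moran and Waknine~\cite{ALMW} observe that in general metric spaces the threshold is $1+\delta=3$. From this value on, the triangle inequality gives VC dimension at most $1$, and below it the VC dimension can be infinite. For balls without a margin, see~\cite{DBMMW}. We know of no earlier work on expanded balls in quotients of $L_p$.

\subsection*{Our results}
Call a function of two variables \emph{additive} if it has the form $g_1(s)+g_2(t)$. The orthogonal projection onto the additive functions on $[0,1]^2$ is
\[
 Pf(s,t)=\int_0^1f(s,t')\,dt'+\int_0^1f(s',t)\,ds'-\int_{[0,1]^2}f .
\]
It is known in statistics from the work of Hoeffding~\cite{Hoeffding}, and in approximation theory from the study of minimal projections~\cite{LC}. Put
\[
 \lambda_p:=\norm{P}_{L_p\to L_p}.
\]
Then $\lambda_2=1$, $\lambda_1=3$, and $1<\lambda_p<3$ for all other finite $p$ (Lemma~\ref{lem:lambda}). The first two theorems identify $\lambda_p-1$ as the critical margin. We leave out $p=2$, where all quotients are Hilbert spaces and \eqref{eq:IJN} applies.

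\begin{thm}[Dimension-free bound above the critical margin]\label{thm:upper}
Let $1<p<\infty$, $p\ne2$, and $\lambda_p-1<\delta<2$. For every quotient $X$ of a space $L_p(\mu)$ and all $\rho,R>0$,
\[
 \VCdim\bigl(\BB_{\delta,\rho,R}(X)\bigr)\le\frac{C_p}{(1+\delta-\lambda_p)^2},
\]
where $C_p$ depends only on $p$.
\end{thm}

\begin{thm}[Sharpness of the critical margin]\label{thm:lower}
Let $1<p<\infty$, $p\ne2$. There are a quotient $X_p$ of $\ell_p$ and a constant $c_p>0$ such that
\begin{align*}
 \VCdim\bigl(\BB_{\delta,2,2}(X_p)\bigr)&=\infty
 &&\text{if }\ 0<\delta\le\lambda_p-1,\\
 \VCdim\bigl(\BB_{\delta,2,2}(X_p)\bigr)&\ge\frac{c_p}{1+\delta-\lambda_p}
 &&\text{if }\ \lambda_p-1<\delta<2.
\end{align*}
\end{thm}

Since $P$ is self-adjoint, conjugate exponents have the same critical margin, although their rates in \eqref{eq:IJN} differ.

Below the threshold, the dimension has to enter. Comparing volumes gives the bound $1+n\log_2(1+2/\delta)$ in every normed space of dimension at most $n$ (Lemma~\ref{lem:volume}). One might hope that in quotients of $\ell_p^n$ the factor $n$ could be replaced by a power of $\log n$, at the price of a power of $1/\delta$. In fact, it cannot even be replaced by $n^{0.99}$.

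\begin{thm}[Nearly linear VC dimension]\label{thm:linear}
Let $1\le p<\infty$, $p\ne2$, and $0<\alpha<1$. There is $C=C(p,\alpha)$ such that, for all large $n$, some quotient $X$ of $\ell_p^n$ satisfies
\[
 \VCdim\bigl(\BB_{\delta,2,2}(X)\bigr)\ge n^{\alpha}
 \qquad\text{with}\qquad \delta=(\log_2n)^{-C}.
\]
\end{thm}

At the same margin, every \emph{subspace} of $\ell_p^n$ has polylogarithmic VC dimension, by \eqref{eq:IJN}. For $p=1$, rapid growth persists at all margins that the triangle inequality permits.

\begin{thm}[Polytopes with few vertices]\label{thm:polytope}
Fix $0<\delta<2$. For all large $n$, there is a normed space $X$ whose unit ball is a polytope with at most $2n$ vertices, and for which
\[
 \log_2\VCdim\bigl(\BB_{\delta,2,2}(X)\bigr)\ge\Bigl(\frac12-o(1)\Bigr)\frac{\log_2n}{\log_2\log_2n}.
\]
\end{thm}

The \emph{Dense Neighborhood Lemma} (DNL) of \cite{BCT,IJN} is affected in a similar way. Call a finite set $V\subseteq X$ \emph{$\beta$-dense} if $|V\cap(v+B_X)|\ge\beta|V|$ for all $v\in V$.

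\begin{thm}[DNL in quotients]\label{thm:dnl}
Let $1<p<\infty$, $p\ne2$, and $0<\tau<2$.
\begin{enumerate}
\item If $1+\tau>\lambda_p$, then every $\beta$-dense set $V$ in a quotient of $L_p(\mu)$ is covered by
\[
 O_p\Bigl(\frac{1}{(1+\tau-\lambda_p)^{2}}\cdot\frac1\beta\log\frac e\beta\Bigr)
\]
balls of radius $1+\tau$ with centers in $V$.
\item If $(1+\tau)^p<(2\lambda_p^p+2)/(\lambda_p^p+3)$, then some quotient of $\ell_p$ contains $\frac16$-dense sets that need arbitrarily many such balls.
\end{enumerate}
\end{thm}

Some finer questions remain open. We have no closed formula for $\lambda_p$, and we do not know the true exponent, between $1$ and $2$, in Theorems~\ref{thm:upper} and~\ref{thm:lower}. Nor do we determine the exact threshold for the DNL, or the exact growth in $n$ at a fixed margin.

\subsection*{Ideas and techniques}
In a quotient, ``$x$ is close to $c$'' means that $x-c$ has a short representative. The difference $x-c$ is an additive function of the pair $(x,c)$. Hence, any linear rule that extends additive functions from the black pairs to the white pairs turns short representatives of the former into representatives of the latter, and the norm of the rule bounds $1+\delta$. This use of scalar operators on quotients of $L_p$ goes back to Kwapie\'n~\cite{Kwapien}. We take the paired random signs of \cite{IJN} as the coloring and least squares as the rule. Its norm is at most $\lambda_p$ plus a small error, and the main step in showing this is that its extremal functions are uniformly bounded.

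For Theorem~\ref{thm:lower}, we attach a random variable to each point and to each center, and divide out the non-additive part of an extremal function on the black pairs only. A slight correlation along the white pairs carries the construction past the threshold.

Theorems~\ref{thm:linear} and~\ref{thm:polytope} use the classical local decoding of polynomials along lines~\cite{BF,KT}. Locally decodable codes were applied to Banach spaces by Bri\"et, Naor and Regev~\cite{BNR}, in the study of cotype of tensor products. In Theorem~\ref{thm:linear} we run the decoder on a network of switches. Computing a parity with a pair of crossing wires is an idea familiar from streaming lower bounds~\cite{VY}. The polytope in Theorem~\ref{thm:polytope} is modeled on the protocol of Raz~\cite{Raz}, see also~\cite{CCMTV}, in which a claimed restriction of a polynomial to a line is tested at one random point.

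\subsection*{Structure of the paper}
Section~\ref{sec:prelim} collects elementary facts. Section~\ref{sec:extension} reduces VC bounds to the norm of an operator, and Section~\ref{sec:upper} estimates this norm. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Section~\ref{sec:codes}, which depends only on Section~\ref{sec:prelim}, contains the two constructions from codes. Section~\ref{sec:dnl} treats the DNL. One convexity estimate is postponed to the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. For $1<p<\infty$, let $p'=p/(p-1)$ and $J_p(u)=|u|^{p-1}\operatorname{sgn}u$. The maps $J_p$ and $J_{p'}$ are inverse to each other. Finite sets carry the uniform probability measure unless another measure is named.

\subsection{Shattering configurations}

\begin{dfn}
Let $I$ be a set of size $k$. Vectors $x_i$ ($i\in I$) and $c_A$ ($\varnothing\ne A\subseteq I$) in a normed space form a \emph{$(k,\delta)$-configuration} if, for some $r>0$,
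\[
 \norm{x_i-c_A}\le r\quad\text{for }i\in A,
 \qquad
 \norm{x_i-c_A}>(1+\delta)r\quad\text{for }i\notin A.
\]
\end{dfn}

\begin{lem}[Configuration $\Rightarrow$ large VC]\label{lem:config}
If $X$ contains a $(k,\delta)$-configuration, then $\VCdim(\BB_{\delta,2,2}(X))\ge k-1$.
\end{lem}

\begin{proof}
Translate and rescale so that $c_I=0$ and $r=1$. Then $\norm{x_i}\le1$ and $\norm{c_A}\le2$. For a fixed $i_0\in I$, the centers $c_A$ with $i_0\in A$ shatter $\{x_i:i\ne i_0\}$.
\end{proof}

\begin{lem}[The volume bound]\label{lem:volume}
If $\dim X\le n$, then
\[
 \VCdim(\BB_{\delta,\rho,R}(X))\le1+n\log_2(1+2/\delta).
\]
\end{lem}

\begin{proof}
Let $x_1,\dots,x_k$ be shattered, and choose a center for each of the $2^{k-1}$ colorings in which $x_1$ is black. These centers lie in $x_1+B_X$ and are more than $\delta$ apart. Thus $2^{k-1}$ disjoint balls of radius $\delta/2$ fit into a ball of radius $1+\delta/2$.
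\end{proof}

\subsection{The projection onto additive functions}
For finite sets $S$ and $T$, we also write $P$ for the orthogonal projection onto the additive functions on $S\times T$. It is the restriction of the original $P$ to step functions on a grid, so its norm on $L_p(S\times T)$ is at most $\lambda_p$. Let $\lambda_{p,m}$ be this norm for $S=T=[m]$. By density of step functions, $\lambda_p=\sup_m\lambda_{p,m}$. Note that $f-Pf$ has mean zero along every row and every column.

\begin{lem}[Size of $\lambda_p$]\label{lem:lambda}
We have $\lambda_1=3$. For $1<p<\infty$,
\[
 \tfrac14\bigl(1+3^{p-1}\bigr)^{1/p}\bigl(1+3^{p'-1}\bigr)^{1/p'}
 \le\lambda_{p,2}\le\lambda_p\le3^{|1-2/p|},
\]
and the leftmost quantity exceeds $1$ if $p\ne2$.
\end{lem}

The leftmost quantity is a relative projection constant computed by Skrzypek~\cite{Skrzypek}. For example, $1.12<\lambda_4\le\sqrt3$.

\begin{proof}
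The norm of $P$ is $1$ on $L_2$ and at most $3$ on $L_1$ and $L_\infty$. The Riesz--Thorin theorem gives the upper bound. Testing on the indicator of one point of $[m]^2$, with $m\to\infty$, gives $\lambda_1=3$.

On $\{-1,1\}^2$, let $f_u=1+s+t-ust$, where $-1<u<3$. Then $Pf_u=f_0$ and
\[
 4\norm{f_u}_p^p=(3-u)^p+3(1+u)^p .
\]
By H\"older's inequality, the minimum of the right-hand side is $4^p(1+3^{1-p'})^{1-p}$, which yields the lower bound. Its derivative at $u=0$ is $p(3-3^{p-1})$. Hence, for $p\ne2$, the minimum of $\norm{f_u}_p$ is strictly smaller than $\norm{f_0}_p$.
\end{proof}

\section{VC dimension in a quotient and extension of additive functions}\label{sec:extension}

In Sections~\ref{sec:extension}--\ref{sec:lower}, we fix $1<p<\infty$ with $p\ne2$.

\begin{dfn}[Admissible pattern]
Let $S$ and $T$ be finite. A function $\eps\colon S\times T\to[-1,1]$ is an \emph{admissible pattern} if all its rows and columns have mean zero, and the operator
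\[
 Ub(s)=\EE_t\,\eps(s,t)b(t)
\]
has norm at most $\frac12$ from $L_r(T)$ to $L_r(S)$ for both $r=p$ and $r=p'$.
\end{dfn}

By duality, $U^*$ satisfies the same two bounds. Let $\pi_\pm$ be the measures on $S\times T$ with densities $1\pm\eps$. They are probability measures with uniform marginals. We denote the corresponding expectations by $\EE_\pm$, and keep $\EE$ for the uniform measure.

\begin{lem}[Recovering the summands]\label{lem:summands}
Let $\eps$ be admissible, $r\in\{p,p'\}$, and $g=g_1(s)+g_2(t)$ with $\EE g_2=0$. If $\EE_+[g\mid s]$ and $\EE_+[g\mid t]$ have $L_r$-norm at most $N$, then $\norm{g_1}_r+\norm{g_2}_r\le6N$.
\end{lem}

\begin{proof}
We have
\[
 \EE_+[g\mid s]=g_1+Ug_2,\qquad \EE_+[g\mid t]=\EE g_1+U^*g_1+g_2,
\]
and $|\EE g_1|=|\EE_+g|\le N$. Therefore $\norm{g_1}_r\le N+\frac12\norm{g_2}_r$ and $\norm{g_2}_r\le2N+\frac12\norm{g_1}_r$. Add the two inequalities.
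\end{proof}

The case $N=0$ shows that an additive function is determined by its values on the support of $\pi_+$. Thus the following definition makes sense.

\begin{dfn}[Least-squares extension]
For a function $y$ on the support of $\pi_+$, let $\Pi y$ be the additive function on $S\times T$ such that
\begin{equation}\label{eq:normal}
 \EE_+[(y-\Pi y)\varphi]=0\quad\text{for all additive }\varphi .
\end{equation}
We write $\norm\Pi$ for the norm of $\Pi\colon L_p(\pi_+)\to L_p(\pi_-)$.
\end{dfn}

We shall use two patterns. The first is $\eps=0$, for which $\Pi=P$. The second is the \emph{paired pattern}
\[
 S=[2k],\qquad T=\{-1,1\}^k,\qquad \eps(2j-1,t)=t_j,\qquad\eps(2j,t)=-t_j .
\]
Here $U$ has norm at most $k^{-1/2}$ on $L_2$, by Bessel's inequality, and at most $1$ on $L_1$ and $L_\infty$. By interpolation, the paired pattern is admissible for $k\ge k_p:=2^{\max\{p,p'\}}$. We denote its extension operator by $\Pi_k$.

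\begin{prp}[Small extension norm $\Rightarrow$ low VC]\label{prp:master}
Let $X=L_p(\mu)/Y$ and $k\ge k_p$. If $\BB_{\delta,\rho,R}(X)$ shatters $2k$ points, then $1+\delta<\norm{\Pi_k}$.
\end{prp}

\begin{proof}
Let $x_s\in L_p(\mu)$, $s\in S$, represent the shattered points. For $t\in T$, let $c_t\in L_p(\mu)$ represent a center that makes the $s$-th point black when $\eps(s,t)=1$ and white when $\eps(s,t)=-1$. By reflexivity, quotient norms are attained. So for each black pair we may pick
\[
 y(s,t)\in x_s-c_t+Y,\qquad\norm{y(s,t)}_p\le1.
\]
The operator $\Pi_k$ is a real matrix, and we apply it to the vector-valued function $y$. It reproduces the additive function $x_s-c_t$, and it sends $Y$-valued functions to $Y$-valued functions. Hence $\Pi_ky(s,t)\in x_s-c_t+Y$ for \emph{all} pairs $(s,t)$. On white pairs, this vector therefore has norm greater than $1+\delta$. Using the scalar bound for $\Pi_k$ at each point of the measure space and integrating against $\mu$, we get
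\[
 (1+\delta)^p<\EE_-\norm{\Pi_ky}_p^p\le\norm{\Pi_k}^p\,\EE_+\norm y_p^p\le\norm{\Pi_k}^p.\qedhere
\]
\end{proof}

\section{The upper bound: bounded extremal functions}\label{sec:upper}

Theorem~\ref{thm:upper} will follow from the next estimate.

\begin{prp}[Norm of the extension]\label{prp:norm}
For $k\ge k_p$, we have $\norm{\Pi_k}\le\lambda_p+O_p(k^{-1/2})$.
\end{prp}

We wish to replace both $\pi_+$ and $\pi_-$ by the uniform measure. The obstacle is that functions normalized in $L_p$ may have tall spikes. The first lemma rules these out for extremal functions, as soon as the norm is bounded away from $1$.

\begin{lem}[Extremal functions are bounded]\label{lem:bounded}
For every $\kappa_0>1$, there is $M=M(p,\kappa_0)$ with the following property. Let $\eps$ be admissible with $\kappa:=\norm\Pi\ge\kappa_0$. Let $y$ be a unit vector of $L_p(\pi_+)$ at which the norm is attained, and put $g=\Pi y$. Then $y=J_{p'}(h)$ on the support of $\pi_+$ for an additive function $h$, and
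\[
 |g|\le M,\qquad|h|\le M\qquad\text{on }S\times T.
\]
\end{lem}

\begin{proof}
The function $z\mapsto\EE_-|\Pi z|^p-\kappa^p\EE_+|z|^p$ is maximal at $y$. Differentiating, we obtain
\begin{equation}\label{eq:EL}
 \EE_-[J_p(g)\,\Pi z]=\kappa^p\,\EE_+[J_p(y)\,z]\quad\text{for all }z .
\end{equation}
Thus $J_p(y)$ is orthogonal to $\ker\Pi$ in $L_2(\pi_+)$. By \eqref{eq:normal}, this kernel is the orthogonal complement of the additive functions. So $J_p(y)$ is the restriction of an additive function $h$, and $\EE_+|h|^{p'}=\EE_+|y|^p=1$.

Testing \eqref{eq:normal} and \eqref{eq:EL} on the indicator of a row gives
\begin{equation}\label{eq:rows}
 \EE_+[g\mid s]=\EE_+[J_{p'}(h)\mid s],\qquad
 \kappa^p\,\EE_+[h\mid s]=\EE_-[J_p(g)\mid s],
\end{equation}
and the same holds for columns. Write $g=g_1+g_2$ and $h=h_1+h_2$ with $\EE g_2=\EE h_2=0$. Conditional expectations are contractions, so Lemma~\ref{lem:summands} applies with $N=1$, to $g$ with $r=p$ and to $h$ with $r=p'$. Hence
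\[
 \norm{g_1}_p,\ \norm{g_2}_p,\ \norm{h_1}_{p'},\ \norm{h_2}_{p'}\le6 .
\]

Fix $s$, and put $a=|g_1(s)|$ and $b=|h_1(s)|$. Under either of $\pi_\pm$, the conditional law of $t$ has density at most $2$. So the conditional $L_p$-norm of $g_2$ and the conditional $L_{p'}$-norm of $h_2$ are at most $12$. Now \eqref{eq:rows} and H\"older's inequality give
\[
 a-12\le(b+12)^{p'-1},\qquad\kappa^p(b-12)\le(a+12)^{p-1}.
\]
Since $p'-1=1/(p-1)$, it follows that
\[
 a\le12+\bigl(24+\kappa_0^{-p}(a+12)^{p-1}\bigr)^{1/(p-1)} .
\]
As $a\to\infty$, the right-hand side is asymptotic to $\kappa_0^{-p'}a$, and $\kappa_0^{-p'}<1$. Thus $a$ is bounded in terms of $p$ and $\kappa_0$, and then so is $b$. The same argument for columns bounds $g_2$ and $h_2$.
\end{proof}

\begin{lem}[Discrepancy of the paired pattern]\label{lem:disc}
Let $\eps$ be the paired pattern, and let $h$ be additive with $|h|\le M$. Let $F\colon[-M,M]\to\R$ have bounded variation, and let $K$ be the sum of $\sup|F|$ and the total variation of $F$. Then, for all $u\colon S\to[-1,1]$ and $v\colon T\to[-1,1]$,
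\[
 \bigl|\EE\,\eps(s,t)u(s)v(t)F(h(s,t))\bigr|\le\frac{2K}{\sqrt k}.
\]
\end{lem}

\begin{proof}
Write $h=h_1+h_2$, and list the odd elements of $S$ as $s_1,\dots,s_k$ with $h_1(s_1)\le\dots\le h_1(s_k)$. For every $t$, the numbers $h(s_j,t)$ are non-decreasing in $j$. Summation by parts gives
\[
 \Bigl|\sum_{j\in[k]}\eps(s_j,t)u(s_j)F(h(s_j,t))\Bigr|
 \le K\max_{l\in[k]}\Bigl|\sum_{j\in[l]}\eps(s_j,t)u(s_j)\Bigr| .
\]
The signs $\eps(s_j,t)$ are independent, so by Doob's inequality the maximum has mean at most $2\sqrt k$. The even elements contribute the same bound. Divide the total by $|S|=2k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:norm}]
We may assume that $\kappa=\norm{\Pi_k}\ge\lambda_p$. Take $g$, $h$ and $M$ from Lemma~\ref{lem:bounded} with $\kappa_0=\lambda_p>1$, and note that $\kappa\le M$. On all of $S\times T$, define
\[
 f=J_{p'}(h),\qquad\varphi=P(J_p(g)).
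\]
The function $\varphi$ is the sum of a function of $s$ and a function of $t$, each bounded by $2M^{p-1}$. Write $\approx$ for equality up to $O_p(k^{-1/2})$. By Lemma~\ref{lem:disc},
\[
 \EE|f|^p\approx\EE_+|h|^{p'}=1,\qquad\EE|g|^p\approx\EE_-|g|^p=\kappa^p .
\]
Next, use $Pg=g$, the self-adjointness of $P$, identity \eqref{eq:normal}, and Lemma~\ref{lem:disc} with $F$ equal to the identity and to $J_{p'}$:
\[
 \EE|g|^p=\EE[g\varphi]\approx\EE_+[g\varphi]=\EE_+[f\varphi]\approx\EE[f\varphi]=\EE[(Pf)J_p(g)].
\]
The last term is at most $\lambda_p(\EE|f|^p)^{1/p}(\EE|g|^p)^{1/p'}$. Altogether,
\[
 \kappa^p\le\lambda_p\kappa^{p-1}+O_p(k^{-1/2}),
\]
and we divide by $\kappa^{p-1}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=1+\delta-\lambda_p\in(0,2)$. If $2k$ points are shattered, then either $k<k_p$, or $\eta=O_p(k^{-1/2})$ by Propositions~\ref{prp:master} and~\ref{prp:norm}. In both cases $2k+1=O_p(\eta^{-2})$.
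\end{proof}

\section{Lower bound construction at the critical margin}\label{sec:lower}

The simplest version of the construction uses independent random signs $\xi_i$ and $\zeta_A$. Divide $L_p$ by the span of the products $\xi_i\zeta_A$ with $i\in A$, and consider the class of $1+\xi_i+\zeta_A$. If $i\in A$, its norm drops, by the computation in Lemma~\ref{lem:lambda}. If $i\notin A$, it does not, because conditioning on $(\xi_i,\zeta_A)$ annihilates all the chosen products. To obtain the sharp result, we replace $1+s+t$ by an extremal function and perturb the independence.

\begin{prp}\label{prp:lower}
There is $c=c(p)>0$ such that, for every $k\ge1$, some quotient of a finite-dimensional $\ell_p$-space contains vectors $x_i$ ($i\in[k]$) and $c_A$ ($A\subseteq[k]$) with
\[
 \norm{x_i-c_A}\le1\quad\text{for }i\in A,\qquad
 \norm{x_i-c_A}\ge\lambda_p+\frac ck\quad\text{for }i\notin A .
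\]
\end{prp}

\begin{proof}
Take $m$ with $\lambda:=\lambda_{p,m}\ge\lambda_{p,2}>1$. We specify $m$ at the end, and all constants below depend only on $p$. Choose $f$ on $[m]^2$ with $\norm f_p=1$ such that $g=Pf=g_1+g_2$ has norm $\lambda$. Lemma~\ref{lem:bounded}, applied with $\eps=0$, gives $|g|\le M$.

The function $g-(g_1-\EE g_1)$ equals $\EE[f\mid t]$, so it has norm at most $1$. Hence $\norm{g_1-\EE g_1}_p\ge\lambda_{p,2}-1$, and likewise for $g_2$. By Lemma~\ref{lem:convex}, there are mean-zero functions $\phi_1,\phi_2\colon[m]\to[-1,1]$ and a constant $\gamma>0$ with
\begin{equation}\label{eq:gain}
 \EE\bigl[|g(s,t)|^p\phi_1(s)\phi_2(t)\bigr]\ge\gamma .
\end{equation}

\emph{The space.} Let $\Omega$ be the product of copies of $[m]$ with coordinates $\xi_i$ ($i\in[k]$) and $\zeta_A$ ($A\subseteq[k]$). As before, $\EE$ refers to the uniform measure. For a constant $0<\theta\le\frac12$, put
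\[
 u_A=\frac\theta k\,\phi_2(\zeta_A)\sum_{l\notin A}\phi_1(\xi_l).
\]
Then $|u_A|\le\frac12$ and $\EE u_A^2\le\theta^2/k$. Let $\mu$ have density $\prod_A(1+u_A)$. The factor $1+u_A$ is the only one involving $\zeta_A$, and its average over $\zeta_A$ is $1$. So $\mu$ is a probability measure, and this factor may be dropped from any integral whose integrand does not involve $\zeta_A$. Put $d=f-g$ and
\[
 Y=\operatorname{span}\{d(\xi_j,\zeta_{A'}):j\in A'\subseteq[k]\}.
\]
In $L_p(\mu)/Y$, define $x_i=g_1(\xi_i)+Y$ and $c_A=-g_2(\zeta_A)+Y$. Thus $x_i-c_A$ is the class of $g(\xi_i,\zeta_A)$.

\emph{Black pairs.} If $i\in A$, this class contains $f(\xi_i,\zeta_A)$. The pair $(\xi_i,\zeta_A)$ is uniform under $\mu$, since $u_A$ averages to zero over the $\xi_l$ with $l\notin A$. Hence $\norm{x_i-c_A}\le1$.

\emph{White pairs.} Let $i\notin A$, and put
\[
 G=g(\xi_i,\zeta_A),\qquad w=\frac{J_p(G)}{1+u_A}.
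\]
We claim that $w$ annihilates $Y$. Let $j\in A'$, and recall that $d$ has mean zero in each variable. If $A'=A$, then $j\ne i$, and averaging over $\xi_j$ gives
\[
 \int w\,d(\xi_j,\zeta_A)\,\mathrm d\mu=\EE\bigl[J_p(G)\,d(\xi_j,\zeta_A)\bigr]=0 .
\]
If $A'\ne A$, the integral equals
\[
 \EE\Bigl[J_p(G)\,d(\xi_j,\zeta_{A'})\Bigl(1+\frac\theta k\,\phi_2(\zeta_{A'})\sum_{l\notin A'}\phi_1(\xi_l)\Bigr)\Bigr].
\]
The term coming from $1$ vanishes after averaging over $\zeta_{A'}$. In the term indexed by $l$, we have $l\ne j$, so at least one of $j$ and $l$ differs from $i$. Averaging over that coordinate gives zero. This proves the claim.

Since $\int wG\,\mathrm d\mu=\lambda^p$, we conclude that
\[
 \norm{x_i-c_A}\ge\lambda^p/\norm w_{L_{p'}(\mu)} .
\]
For $|u|\le\frac12$, we have $(1+u)^{1-p'}\le1-(p'-1)u+Cu^2$. In $\EE[|G|^pu_A]$, only the summand $l=i$ survives. Hence, by \eqref{eq:gain},
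\[
 \norm w_{L_{p'}(\mu)}^{p'}=\EE\bigl[|G|^p(1+u_A)^{1-p'}\bigr]
 \le\lambda^p-\frac{(p'-1)\gamma\theta}k+\frac{CM^p\theta^2}k .
\]
Recall that $\lambda\le3$. For a small enough constant $\theta$, the right-hand side is at most $\lambda^p(1-c'/k)$, with a constant $0<c'<1$. Therefore
\[
 \norm{x_i-c_A}\ge\lambda\Bigl(1-\frac{c'}k\Bigr)^{-1/p'}\ge\lambda+\frac{c'}{p'k}.
\]
Finally, choose $m$ so that in addition $\lambda\ge\lambda_p-c'/(2p'k)$, and take $c=c'/(2p')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X_p$ be the $\ell_p$-sum, over $k\ge1$, of the spaces from Proposition~\ref{prp:lower}. It is a quotient of $\ell_p$. With $\eta=1+\delta-\lambda_p$, it contains a $(k,\delta)$-configuration whenever $\eta<c/k$. By Lemma~\ref{lem:config}, the VC dimension $D$ is infinite if $\eta\le0$, and $D\ge c/\eta-2$ if $\eta>0$. For $\delta<2$, a point $x$ of norm $2$ is shattered by the centers $\pm x$. So $D\ge1$, and $3D\ge D+2\ge c/\eta$.
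\end{proof}

\section{Lower bound constructions from Reed--Muller codes}\label{sec:codes}

The space above has a separate coordinate $\zeta_A$ for each center, so its dimension is enormous compared with $k$. We now describe the centers by polynomials instead.

Let $\F$ be the field with $q$ elements, where $q$ is a power of $2$. Let $H\subseteq\F$ and $I=H^m$. For $A\subseteq I$, interpolation gives a polynomial $f_A$ on $\F^m$, of total degree at most $m(|H|-1)$, with
\begin{equation}\label{eq:code}
 f_A=0\ \text{ on }A,\qquad f_A=1\ \text{ on }I\setminus A .
\end{equation}

\subsection{Switching networks}

\begin{dfn}
A \emph{$\gamma$-network} for a finite set $I$, where $0<\gamma\le1$, is a finite multigraph with two distinct terminals $v_0,v_1$ and edge set $E=E'\sqcup E''$. It comes with sets $E'_i\subseteq E'$ ($i\in I$) of a common size, and sets $E''_A\subseteq E''$ ($A\subseteq I$) of a common size. The edges of $E'_i\cup E''_A$ are said to be \emph{on} for the pair $(i,A)$, and the others are \emph{off}. We require that
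\begin{itemize}
\item if $i\in A$, no path of on-edges joins $v_0$ to $v_1$;
\item if $i\notin A$, at least $\gamma|E|$ edge-disjoint paths of on-edges join $v_0$ to $v_1$.
\end{itemize}
\end{dfn}

When $p\ne2$, the cost of perturbing a coordinate in $\ell_p$ depends on how large that coordinate already is. This allows points and centers to operate the switches, while the subspace $Y$ stays fixed.

\begin{lem}[Network $\Rightarrow$ configuration]\label{lem:network}
Let $1\le p<\infty$, $p\ne2$. Given a $\gamma$-network for $I$, some quotient of $\ell_p^{2|E|}$ contains an $(|I|,\delta)$-configuration with
\[
 \delta=c_p\gamma^{\,2+2p/|p-2|},
\]
where $c_p>0$ depends only on $p$.
\end{lem}

\begin{proof}
For $w\ge0$ and $z\in\R$, put
\[
 \Phi(w,z)=|w+z|^p+|w-z|^p-2w^p\ge0 .
\]
Let $L=(4/\gamma^2)^{1/|p-2|}$ and $r=\min\{p,2\}$, and set
\[
 (w_{\rm on},w_{\rm off},K)=
 \begin{cases}(0,\,L,\,1),&p<2,\\(L,\,0,\,L^{p-2}),&p>2.\end{cases}
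\]
In both cases $1\le K\le L^p$, and
\begin{equation}\label{eq:switch}
 \Phi(w_{\rm on},z)\ge2K|z|^r\quad(z\in\R),\qquad
 \Phi(w_{\rm off},z)\le K\gamma^2\quad(|z|\le1).
\end{equation}
Indeed, for $p<2$ the first bound is an equality. The second follows from $L\ge4$ and $\Phi(L,z)\le p(p-1)(L-1)^{p-2}\le4L^{p-2}$. For $p>2$, we have $\Phi(L,z)\ge2(L^2+z^2)^{p/2}-2L^p\ge pL^{p-2}z^2$, while $\Phi(0,z)\le2<K\gamma^2$ for $|z|\le1$.

Orient the edges arbitrarily. For a function $u$ on the vertices, let $\nabla u\in\R^E$ list its increments along the edges. In $\R^E\oplus\R^E$ with the $\ell_p$-norm, let
\[
 Y=\{(\nabla u,-\nabla u):u(v_0)=u(v_1)=0\}.
\]
Let $w'_i\in\R^E$ equal $w_{\rm on}$ on $E'_i$, $w_{\rm off}$ on $E'\setminus E'_i$, and $0$ on $E''$. Define $w''_A$, supported on $E''$, in the same way. With $u_0$ the indicator of $v_1$, put
\[
 x_i=(w'_i+\nabla u_0,\ w'_i-\nabla u_0)+Y,\qquad c_A=-(w''_A,w''_A)+Y .
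\]
Writing $w=w'_i+w''_A$, we have
\[
 \norm{x_i-c_A}^p=W+\inf\Bigl\{\sum_{e\in E}\Phi\bigl(w_e,(\nabla u)_e\bigr):u(v_0)=0,\ u(v_1)=1\Bigr\}.
\]
Here $W=2\sum_ew_e^p\le2L^p|E|$ does not depend on $(i,A)$.

If $i\in A$, let $u$ be the indicator of the component of $v_1$ in the graph of on-edges. Its increments vanish on these edges, so \eqref{eq:switch} gives
\[
 \norm{x_i-c_A}^p\le W+K\gamma^2|E| .
\]
If $i\notin A$, then for every competing $u$ the absolute increments along each of the disjoint paths add up to at least $1$. So the sum of $|(\nabla u)_e|$ over the on-edges is at least $\gamma|E|$. By H\"older's inequality, the sum of their $r$-th powers is at least $\gamma^r|E|\ge\gamma^2|E|$. Thus
\[
 \norm{x_i-c_A}^p\ge W+2K\gamma^2|E| .
\]
The ratio of the two bounds is at least $1+\gamma^2/(3L^p)$. Taking $p$-th roots completes the proof.
\end{proof}

A separate decoder for each $i\in I$ would make the network quadratic in size. We avoid this by letting all decoders share the same edges.

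\begin{lem}[A decoding network]\label{lem:decoder}
Suppose that $m(|H|-1)\le q-2$, and put $\ell=(q-1)(m\log_2q+1)$. Then $I=H^m$ has a $\frac1{2\ell}$-network with $4q^m\ell$ edges.
\end{lem}

\begin{proof}
The values of a univariate polynomial of degree at most $q-2$ sum to zero over $\F$. As the characteristic is $2$, this gives
\begin{equation}\label{eq:line}
 f_A(i)=\sum_{t\in\F\setminus\{0\}}f_A(i+tz)\quad\text{for all }i,z\in\F^m .
\end{equation}
Fix a generator $\omega$ of $\F\setminus\{0\}$, an $\F_2$-linear map $\chi\colon\F\to\F_2$ with $\chi(1)=1$, and a basis of $\F^m$ over $\F_2$.

The graph has $\ell+1$ layers, each a copy of $\F^m\times\F_2$. Consecutive layers are joined by a step of one of two kinds.
\begin{itemize}
\item A \emph{reading step} joins $(z,b)$ to $(\omega z,0)$ and to $(\omega z,1)$. These edges belong to $E''$. The one leading to $(\omega z,\,b+\chi(f_A(z)))$ is placed in $E''_A$.
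\item A \emph{shifting step} for a basis vector $e$ joins $(z,b)$ to $(z,b)$ and to $(z+e,b)$. These edges belong to $E'$. The second is placed in $E'_i$ if $e$ occurs in the expansion of $(1+\omega)i$, and the first is placed there otherwise.
\end{itemize}
A \emph{round} is a reading step followed by one shifting step for each of the $m\log_2q$ basis vectors. We use $q-1$ rounds. This makes $\ell$ steps, with $4q^m$ edges each.

For every pair $(i,A)$, the on-edges of each step form a perfect matching. Together they form $2q^m$ vertex-disjoint paths from the first layer to the last. One round sends the first coordinate $z$ to $i+\omega(z+i)$. So the path starting at $(z,b)$ reads $f_A$ at the points $i+\omega^j(z+i)$, $0\le j\le q-2$. By \eqref{eq:line}, its final bit is $b+\chi(f_A(i))$.

For $b=0,1$, merge all vertices with bit $b$ in the first and last layers into the terminal $v_b$. By \eqref{eq:code}, each path returns to its own terminal if $i\in A$. If $i\notin A$, all $2q^m$ paths join the two terminals.
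\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix an integer $a\ge2$ with $1-1/a>\alpha$. Let $q$ be the power of $2$ in $[(\log_2n)^a,2(\log_2n)^a)$, let $m$ be the largest integer with $q^{m+2}\le n$, and take $|H|=\lfloor q/m\rfloor$. For large $n$, we have $2\le m\le q^{1/a}$, so $m(|H|-1)\le q-2$ and $|H|\ge\frac12q^{1-1/a}$. Since $m=o(\log n)$,
\[
 |I|\ge2^{-m}(n/q^3)^{1-1/a}=n^{1-1/a-o(1)} .
\]
The network of Lemma~\ref{lem:decoder} has $\ell\le q\log_2n$. Hence
\[
 2|E|\le8q^{m+1}\log_2n\le n,\qquad\gamma\ge\tfrac14(\log_2n)^{-a-1}.
\]
A quotient of $\ell_p^{2|E|}$ is then also a quotient of $\ell_p^n$, and Lemmas~\ref{lem:network} and~\ref{lem:config} finish the proof.
\end{proof}

\subsection{Polytopes at every margin below \texorpdfstring{$2$}{2}}

For $p=1$, a single vertex can encode the restriction of $f_A$ to a whole line. This increases the dimension, but it removes the loss in the margin.

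\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
Take $H=\{0,1\}$, so that $|I|=2^m$ and $\deg f_A\le m$. Choose $q=O_\delta(m)$ such that $\theta:=m/(q-1)$ satisfies $2\theta<2-\delta$. Consider the real vector space with basis vectors $e_{i,z}$ ($i\in I$, $z\in\F^m$) and $e'_{z,v}$ ($z\in\F^m$, $v\in\F$). For $i\in I$, $z\in\F^m$, and a univariate polynomial $g$ over $\F$ with $\deg g\le m$ and $g(0)=0$, put
\[
 a_{i,z,g}=e_{i,z}-\frac1{q-1}\sum_{t\ne0}e'_{i+tz,\,g(t)} .
\]
There are at most $2^mq^{2m}$ such vectors. Let $X$ be their span, with unit ball $\operatorname{conv}\{\pm a_{i,z,g}\}$. Define
\[
 x_i=q^{-m}\sum_ze_{i,z},\qquad c_A=q^{-m}\sum_ze'_{z,f_A(z)} .
\]

Let $i\in A$. Then $g_z(t)=f_A(i+tz)$ vanishes at $0$. Since $z\mapsto i+tz$ is a bijection for $t\ne0$,
\[
 x_i-c_A=q^{-m}\sum_za_{i,z,g_z},
\]
and so $\norm{x_i-c_A}\le1$. In particular, all $x_i$ and all $c_A$ with $A\ne\varnothing$ lie in $c_I+X$, and we may translate them into $X$.

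Let $i\notin A$. Define a linear functional $\Lambda$ by
\[
 \Lambda(e_{j,z})=\begin{cases}1-2\theta,&j=i,\\-1,&j\ne i,\end{cases}
 \qquad
 \Lambda(e'_{z,v})=\begin{cases}-2,&v=f_A(z),\\0,&v\ne f_A(z).\end{cases}
\]
Then $\Lambda(a_{j,z,g})=\Lambda(e_{j,z})+2\sigma$, where $\sigma$ is the fraction of non-zero $t$ with $g(t)=f_A(j+tz)$. For $j\ne i$, this value lies in $[-1,1]$. For $j=i$, the two polynomials differ at $t=0$, so $\sigma\le\theta$, and the value again lies in $[-1,1]$. Thus $\Lambda$ has norm at most $1$ on $X$, and
\[
 \norm{x_i-c_A}\ge\Lambda(x_i-c_A)=3-2\theta>1+\delta .
\]

By Lemma~\ref{lem:config}, the VC dimension is at least $2^m-1$. Since $\log_2(2^mq^{2m})=2m\log_2m+O_\delta(m)$, we can take $m=(\frac12-o(1))\log_2n/\log_2\log_2n$.
\end{proof}

\section{The Dense Neighborhood Lemma in quotients}\label{sec:dnl}

The positive half of Theorem~\ref{thm:dnl} is deduced as in \cite{BCT,IJN}, from the following result.

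\begin{prp}[Nets for PCCs; {\cite[Theorem~8]{BCT}}, in the form used in \cite{IJN}]\label{prp:net}
Consider a PCC of VC dimension at most $D$ on a finite set $V$, in which every black part has at least $\beta|V|$ elements, where $0<\beta\le1$. Then some subset of $V$ of size $O\bigl(\frac{D+1}\beta\log\frac e\beta\bigr)$ contains a non-white point of every concept.
\end{prp}

\begin{proof}[Proof of Theorem~\ref{thm:dnl}]
For (1), apply Proposition~\ref{prp:net} to the traces on $V$ of the expanded balls with margin $\tau$ and centers in $V$. Theorem~\ref{thm:upper} bounds $D$. Every point of $V$ is within distance $1+\tau$ of the resulting subset.

For (2), let $k$ be divisible by $4$, and take $x_i,c_A\in X_p$ from Proposition~\ref{prp:lower}. Put $N=\binom k{k/2}$. In $X_p\oplus_p\ell_p$, let $V$ consist of the points
\[
 x_{i,j}=(x_i,e_{i,j})\quad(i\in[k],\ j\in[\lceil N/k\rceil]),\qquad
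 c'_A=\bigl(c_A,(\lambda_p^p+1)^{1/p}e_A\bigr)\quad(|A|=k/2),
\]
where the $e_{i,j}$ and $e_A$ are distinct basis vectors of $\ell_p$. Then $|V|\le3N$. If $i\in A$, then $\norm{x_{i,j}-c'_A}^p\le\lambda_p^p+3$. Every other point $v\ne c'_A$ of $V$ satisfies $\norm{v-c'_A}^p\ge2\lambda_p^p+2$.

Rescale $V$ by $(\lambda_p^p+3)^{-1/p}$. Each point now has at least $N/2$ points of $V$ within distance $1$, so $V$ is $\frac16$-dense. By the assumption on $\tau$, the point $c'_A$ can be covered only from itself or from some $x_{i,j}$ with $i\in A$. Suppose that $k/4$ centers suffice. At least $\binom{3k/4}{k/2}>k/4$ sets $A$ avoid all indices $i$ for which some $x_{i,j}$ is a center. Each corresponding $c'_A$ must itself be a center, a contradiction.
\end{proof}

\appendix
\section{An auxiliary estimate}

\begin{lem}[The function $|g|^p$ is far from additive]\label{lem:convex}
Let $1<p<\infty$ and $M,\nu>0$. There is $\gamma=\gamma(p,M,\nu)>0$ with the following property. Let $g=g_1(s)+g_2(t)$ satisfy $|g|\le M$ and $\norm{g_j-\EE g_j}_p\ge\nu$ for $j=1,2$. Then the functions $\phi_j=(g_j-\EE g_j)/(2M)$ take values in $[-1,1]$, and
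\[
 \EE\bigl[|g(s,t)|^p\phi_1(s)\phi_2(t)\bigr]\ge\gamma .
\]
\end{lem}

\begin{proof}
Let $(s,t)$ and $(s',t')$ be independent and uniform. Put
\[
 a=g_1(s)-g_1(s'),\qquad b=g_2(t)-g_2(t'),\qquad z=g(s',t').
\]
Both $a$ and $b$ are differences of two values of $g$. So $|a|,|b|\le2M$, and $|\phi_j|\le1$. Let
\[
 \Delta=|z+a+b|^p-|z+a|^p-|z+b|^p+|z|^p .
\]
Exchanging $s$ with $s'$, or $t$ with $t'$, shows that the four terms of $\Delta$ contribute equally to $\EE[ab\Delta]$. Hence
\[
 \EE[ab\Delta]=4\,\EE\bigl[ab\,|g(s,t)|^p\bigr]=16M^2\,\EE\bigl[|g|^p\phi_1\phi_2\bigr].
\]
By strict convexity of $|\cdot|^p$, we have $ab\Delta>0$ whenever $ab\ne0$. So $ab\Delta$ is non-negative, and it has a positive minimum on the compact set given by $|z|\le M$ and $\nu/2\le|a|,|b|\le2M$.

By Jensen's inequality, $\EE|a|^p\ge\nu^p$. Therefore $|a|\ge\nu/2$ with probability at least $(1-2^{-p})(\nu/2M)^p$. The same holds for $b$, which is independent of $a$. This bounds $\EE[ab\Delta]$ from below in terms of $p$, $M$ and $\nu$.
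\end{proof}

\begin{thebibliography}{99}

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran, \emph{A theory of PAC learnability of partial concept classes}, FOCS 2021; arXiv:2107.08444.

\bibitem{ALMW} Y.~Ashlagi, R.~Livni, S.~Moran and T.~Waknine, \emph{Margin in abstract spaces}, arXiv:2603.07221.

\bibitem{BF} D.~Beaver and J.~Feigenbaum, \emph{Hiding instances in multioracle queries}, STACS 1990.

\bibitem{DBMMW} G.~Bhusal, D.~Do, E.~Merkurjev, K.~Miller and S.~Wojtowytsch, \emph{VC-dimension of distance-ball classifiers in geometric machine learning}, arXiv:2611.13337.

\bibitem{BCT} R.~Bourneuf, P.~Charbit and S.~Thomass\'e, \emph{A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number}, FOCS 2025.

\bibitem{BNR} J.~Bri\"et, A.~Naor and O.~Regev, \emph{Locally decodable codes and the failure of cotype for projective tensor products}, arXiv:1208.0539.

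\bibitem{CCMTV} A.~Chakrabarti, G.~Cormode, A.~McGregor, J.~Thaler and S.~Venkatasubramanian, \emph{Verifiable stream computation and Arthur--Merlin communication}, SIAM J. Comput. 48 (2019).

\bibitem{Gurvits} L.~Gurvits, \emph{A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces}, Theoret. Comput. Sci. 261 (2001).

\bibitem{Hoeffding} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948).

\bibitem{IJN} G.~Ivanov, A.~Jung and M.~Nasz\'odi, \emph{The VC dimension of partial concept classes via Radon's theorem}, arXiv:2607.10751.

\bibitem{KT} J.~Katz and L.~Trevisan, \emph{On the efficiency of local decoding procedures for error-correcting codes}, STOC 2000.

\bibitem{Kwapien} S.~Kwapie\'n, \emph{On operators factorizable through $L_p$ space}, M\'em. Soc. Math. France 31--32 (1972).

\bibitem{LC} W.~A.~Light and E.~W.~Cheney, \emph{Approximation theory in tensor product spaces}, Lecture Notes in Math. 1169, Springer, 1985.

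\bibitem{MS} S.~Mendelson and G.~Schechtman, \emph{The shattering dimension of sets of linear functionals}, Ann. Probab. 32 (2004).

\bibitem{Raz} R.~Raz, \emph{Quantum information and the PCP theorem}, Algorithmica 55 (2009).

\bibitem{Skrzypek} L.~Skrzypek, \emph{On the $L_p$ norm of the Rademacher projection and related inequalities}, Proc. Amer. Math. Soc. 137 (2009), 2661--2669.

\bibitem{VY} E.~Verbin and W.~Yu, \emph{The streaming complexity of cycle counting, sorting by reversals, and other problems}, SODA 2011.

\end{thebibliography}

\end{document}
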